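\documentclass[11pt]{article}

\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{A Short Analysis of Learning-Augmented Coordination Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Selfish users of shared resources can be steered towards better equilibria by a \emph{coordination mechanism}, which raises the latencies of the resources. Christodoulou, Christoforidis, Sgouritsa and Vlachos recently introduced such a mechanism, \textsc{Potential}, that relies on a \emph{prediction of the demand} and a confidence parameter $\beta$. Their main result bounds its \emph{consistency} and \emph{robustness}, both measured at potential minimizers, in congestion games whose latencies are polynomials of degree at most $d$ with nonnegative coefficients. We give a short, self-contained proof of this result for the same mechanism and the same ranges of $\beta$. In \emph{non-atomic} games, for $1\le\beta\le d+1$, one scalar inequality yields both guarantees. It also improves the robustness bound from $\beta(d+1)$ to exactly $\beta$ times the consistency, which is at most $d+1$. In \emph{atomic} games, for $2(d+1)/(d+3)\le\beta\le d+1$, consistency $(d+1)/\beta$ and robustness $\beta(d+1)$ each follow from one line of comparisons.
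\end{abstract}

\section{Introduction}

When the users of a network choose their own routes, the total delay can exceed the optimum. This loss is quantified by the \emph{Price of Anarchy} (PoA) \cite{KP99} at the worst equilibrium and by the \emph{Price of Stability} (PoS) \cite{ADK08} at the best one. In congestion games with polynomial latencies of degree $d$, the PoS is $\Theta(d/\ln d)$ for infinitesimal players \cite{RT02,Rou03} and $\Theta(d)$ for atomic players \cite{CG16}.

\textbf{Coordination Mechanisms.}
A designer may try to reduce the loss by raising latencies before the demand is revealed \cite{CKN09,CMP14}, with the added delay counted in the social cost. Christodoulou, Christoforidis, Sgouritsa and Vlachos \cite{CCSV26b} give this designer a prediction of the demand. Their \textsc{Potential} mechanism computes a good outcome for the predicted demand and raises the latency of a resource only above its load in that outcome. Their main result (Theorems~1 and~3 of \cite{CCSV26b}) bounds the cost when the prediction is correct (\emph{consistency}) and when it is arbitrary (\emph{robustness}).

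Their proof has two parts. Consistency is reduced to bounds on the PoS of approximate equilibria, imported from \cite{CKS11} and \cite{CGGS19}. Robustness comes from an upper and a lower estimate of the modified potential in each model, computed separately on the resources above and below their thresholds.

\subsection{Contributions}

We reprove both theorems from first principles, and strengthen the non-atomic one. Latencies are polynomials of degree at most $d\ge1$ with nonnegative coefficients, and the strategy sets are unrestricted. Table~\ref{tbl:results} lists the bounds in terms of
\begin{equation}\label{eq:mu}
\mu=\beta\left(1-\frac{d}{d+1}\left(\frac{\beta}{d+1}\right)^{1/d}\right).
\end{equation}

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Model & Range of $\beta$ & Consistency & Robustness in \cite{CCSV26b} & Robustness here\\
\midrule
Non-atomic & $[1,\,d+1]$ & $1/\mu$ & $\beta(d+1)$ & $\beta/\mu\le d+1$\\[3pt]
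Atomic & $\left[\frac{2(d+1)}{d+3},\,d+1\right]$ & $(d+1)/\beta$ & $\beta(d+1)$ & $\beta(d+1)$\\
\bottomrule
\end{tabular}
\caption{Guarantees of \textsc{Potential} (Theorems~\ref{thm:nonatomic} and~\ref{thm:atomic}). The consistency bounds are those of \cite{CCSV26b}. In non-atomic games, $1/\mu$ and $\beta/\mu$ are both attained.}
\label{tbl:results}
\end{table}

As in \cite{CCSV26b}, these guarantees concern potential minimizers. We do not revisit that paper's bounds for worst-case equilibria, its sharper constant for affine atomic games, or its impossibility results.

\subsubsection{Techniques}

\textbf{Non-atomic games.}
The constant $\mu$ is the optimal cost of a two-link network. This leads to a scalar inequality (Lemma~\ref{lem:pigou}) whose sum over the resources is the consistency bound. Our main observation is that a form of this inequality survives when the raised latency is replaced by \emph{any smaller nonnegative number}. The same sum then gives robustness, wherever the thresholds lie, and no estimate of the potential is needed.

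\textbf{Atomic games.}
Here we keep the potential function method, as in \cite{CCSV26b,CGGS19}, but compare latencies before summing them. For a monomial $x^k$, the raised latency turns out to be a weighted average of $x^k$ and $(x-1)^k$, scaled by at most $\beta$ (Lemma~\ref{lem:average}). This gives the required pointwise comparisons and explains the range of $\beta$. The thresholds again play no role in the robustness proof.

\subsection{Further Related Work}

\paragraph{Inefficiency of equilibria.}
That two-link (Pigou) networks govern the non-atomic PoA is due to Roughgarden \cite{Rou03}. Summing a scalar inequality against a first-order condition is the method of Correa, Schulz and Stier-Moses \cite{CSS04,CSS08}, and \cite{CSS04} also treats discontinuous latencies.

\paragraph{Approximate potentials.}
The potentials behind \textsc{Potential}, and their consistency constants, come from \cite{CKS11} in the non-atomic case and from \cite{CGGS19} in the atomic case. Our consistency arguments are short versions of the methods of these papers. The use of a Pigou network to show that $1/\mu$ is attained also goes back to \cite{CKS11}.

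\paragraph{Tolls.}
On a monomial, the non-atomic raised latency amounts to the restricted marginal-cost toll of Bonifaci, Salek and Sch\"afer \cite{BSS11}. Karakostas and Kolliopoulos \cite{KK04} bound latency plus tax against the original optimum, for optimal taxes and known demand.

\paragraph{Learning-augmented framework.}
For non-atomic games on parallel links, \cite{CCSV26a} obtains consistency $1$ and robustness $d+1$, even for worst-case equilibria. Theorem~\ref{thm:nonatomic} with $\beta=d+1$ gives the same pair of values in all non-atomic congestion games, for potential minimizers.

\section{Model and Notation}

There is a finite set $E$ of resources, with latencies $\ell_e(x)=\sum_{k=0}^d a_{e,k}x^k$, where $d\ge1$ and $a_{e,k}\ge0$. We describe an outcome by its load vector $x=(x_e)_{e\in E}$, and write $X(r)$ for the set of load vectors that are feasible under a demand $r$. The social cost and its optimum are
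\[
C(x)=\sum_{e\in E}c_e(x_e),\quad\text{where } c_e(t)=t\,\ell_e(t),
\qquad\qquad C_{opt}(r)=\min_{x\in X(r)}C(x).
\]
Any family of latencies $g=(g_e)_{e\in E}$ has a potential $\Phi^g(x)=\sum_e\Phi^g_e(x_e)$, defined below in each model. It is linear and monotone in $g$.

\paragraph{Atomic congestion games.}
A demand is a finite set of players, each with a nonempty family of subsets of $E$ as strategies. The load of a resource is the number of players using it, so $X(r)$ is finite. The potential is given by $\Phi^g_e(x)=\sum_{j=1}^x g_e(j)$, and its minimizers are pure Nash equilibria for $g$ \cite{Ros73}.

\paragraph{Non-atomic congestion games.}
A demand is a finite set of commodities, each of which splits a given rate among a nonempty family of subsets of $E$, for instance paths. Thus $X(r)$ is convex and compact. The potential is given by $\Phi^g_e(x)=\int_0^x g_e(t)\,dt$ \cite{BMW56}. All our latencies are nondecreasing and left-continuous. For such latencies a potential minimizer is a user equilibrium \cite{BS94}, since the equilibrium condition says that moving flow from one strategy to another has nonnegative one-sided derivative in $\Phi^g$.

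\paragraph{Learning-augmented coordination mechanisms.}
Given a predicted demand $\bar r$, the mechanism announces latencies $\hat\ell\ge\ell$. We write $\hat\Phi=\Phi^{\hat\ell}$ and $\hat C(x)=\sum_e x_e\hat\ell_e(x_e)$. Following \cite{CCSV26b}, the mechanism is
\begin{itemize}
\item \emph{$\alpha$-consistent} if, for every $\bar r$, the outcome $\bar x$ from which it builds $\hat\ell$ minimizes $\hat\Phi$ over $X(\bar r)$ and satisfies $\hat C(\bar x)\le\alpha\, C_{opt}(\bar r)$;
\item \emph{$\rho$-robust} if, for all $\bar r$ and $r$, every minimizer $x$ of $\hat\Phi$ over $X(r)$ satisfies $\hat C(x)\le\rho\, C_{opt}(r)$.
\end{itemize}

\section{Non-atomic Congestion Games}

The following theorem contains Theorem~1 of \cite{CCSV26b}, where the robustness bound is $\beta(d+1)$.

\begin{theorem}\label{thm:nonatomic}
Let $\beta\in[1,d+1]$ and let $\mu$ be given by \eqref{eq:mu}. In non-atomic congestion games with polynomial latencies of degree at most $d$ and nonnegative coefficients, \textsc{Potential}$(\beta,\bar r)$ has
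\[
\text{Consistency: }\ \frac1\mu\,;\qquad\qquad \text{Robustness: }\ \frac\beta\mu\le d+1\,.
\]
Both $1/\mu$ and $\beta/\mu$ are attained on two parallel links.
\end{theorem}

\begin{corollary}
For affine latencies and $\beta\in[1,2]$, the non-atomic mechanism is $\frac{4}{\beta(4-\beta)}$-consistent and $\frac{4}{4-\beta}$-robust.
\end{corollary}

Section~\ref{sec:mech} recalls the mechanism, and Section~\ref{sec:poly} proves the theorem.

\subsection{The \textsc{Potential} Mechanism}\label{sec:mech}

The first definition and the lemma after it apply to both models. In atomic games, inequalities between latencies are needed only at integer loads $x\ge1$.

\begin{definition}[\textsc{Threshold} \cite{CCSV26b}]
Given latencies $h\ge\ell$ and a load vector $\bar x$, the mechanism \textsc{Threshold}$(h,\bar x)$ sets $\hat\ell_e(x)=\ell_e(x)$ for $x\le\bar x_e$, and $\hat\ell_e(x)=h_e(x)$ for $x>\bar x_e$.
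\end{definition}

In particular $\ell\le\hat\ell\le h$. The next statement combines Lemmas~1 and~4 of \cite{CCSV26b}; we give a shorter proof.

\begin{lemma}\label{lem:threshold}
If $h\ge \ell$ and $\bar x$ minimizes $\Phi^h$ over $X(\bar r)$, then under \textsc{Threshold}$(h,\bar x)$ it also minimizes $\hat\Phi$ over $X(\bar r)$, and $\hat C(\bar x)=C(\bar x)$.
\end{lemma}

\begin{proof}
The function $h_e-\hat\ell_e$ is nonnegative up to $\bar x_e$ and zero afterwards, so $\bar x$ maximizes $\Phi^{h-\hat\ell}$. Hence it minimizes $\hat\Phi=\Phi^h-\Phi^{h-\hat\ell}$ over $X(\bar r)$. The costs agree because $\hat\ell_e(\bar x_e)=\ell_e(\bar x_e)$.
\end{proof}

\begin{definition}[\textsc{Potential}, non-atomic {\cite[Definition~2]{CCSV26b}}]
For $\beta\in[1,d+1]$, let
\[
h_e(x)=\sum_{k=0}^d\min\{k+1,\beta\}\,a_{e,k}x^k .
\]
Then \textsc{Potential}$(\beta,\bar r)$ is \textsc{Threshold}$(h,\bar x)$, where $\bar x$ is any minimizer of $\Phi^h$ over $X(\bar r)$.
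\end{definition}

Comparing coefficients gives $\ell\le h\le\beta\ell$.

\subsection{Bounded-degree Polynomials}\label{sec:poly}

We first observe that
\begin{equation}\label{eq:min}
\mu=\min_{0\le t\le1}\left\{t^{d+1}+\beta(1-t)\right\}.
\end{equation}
Indeed, the function in braces is convex, and its derivative vanishes at $t=(\beta/(d+1))^{1/d}\le1$, where its value is \eqref{eq:mu}. Taking $t=1$ in \eqref{eq:min} gives $\mu\le1$, and \eqref{eq:mu} gives $\mu\ge\beta/(d+1)$.

\begin{lemma}\label{lem:pigou}
For every $e\in E$ and all $x,y\ge0$,
\[
\mu\, c_e(x)+h_e(x)(y-x)\le c_e(y).
\]
\end{lemma}

\begin{proof}
By linearity we may take $\ell_e(x)=x^k$ and $h_e(x)=wx^k$, with $w=\min\{k+1,\beta\}$. By continuity we may take $x>0$. Dividing by $x^{k+1}$ and putting $t=y/x$, we must show that
\[
\mu\le t^{k+1}+w(1-t).
\]
If $w=k+1$ or $t\ge1$, Bernoulli's inequality gives $t^{k+1}\ge1+(k+1)(t-1)\ge1+w(t-1)$, so the right side is at least $1\ge\mu$. Otherwise $w=\beta$ and $t<1$. Then $t^{k+1}\ge t^{d+1}$, and \eqref{eq:min} applies.
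\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonatomic}]
\textbf{Consistency.}
Let $y\in X(\bar r)$ be optimal. Since $\bar x$ minimizes $\Phi^h$ over a convex set, $\sum_e h_e(\bar x_e)(y_e-\bar x_e)\ge0$. Summing Lemma~\ref{lem:pigou} over the resources therefore gives $\mu\, C(\bar x)\le C(y)$, and Lemma~\ref{lem:threshold} completes the argument.

\medskip\noindent\textbf{Robustness.}
Let $x$ minimize $\hat\Phi$ over $X(r)$, and let $y\in X(r)$ be optimal. The one-sided derivative of $\hat\Phi$ at $x$ towards $y$ is nonnegative, that is,
\begin{equation}\label{eq:foc}
\sum_{e\in E}g_e\,(y_e-x_e)\ge0,\qquad\text{where } g_e=\lim_{\epsilon\downarrow0}\hat\ell_e\bigl(x_e+\epsilon(y_e-x_e)\bigr).
\end{equation}
The only possible jump of $\hat\ell_e$ is upwards, from $\ell_e$ to $h_e$, so $\hat\ell_e(x_e)\le g_e\le h_e(x_e)$. We claim that
\begin{equation}\label{eq:edge}
g_e\left(\frac{\mu}{\beta}\,x_e+y_e-x_e\right)\le c_e(y_e).
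\end{equation}
This is trivial if the bracket is negative. If it is not, replacing $g_e$ by $h_e(x_e)$ can only increase the left side, and \eqref{eq:edge} follows from Lemma~\ref{lem:pigou} because $x_eh_e(x_e)\le\beta\,c_e(x_e)$. Summing \eqref{eq:edge} and using \eqref{eq:foc},
\[
\frac\mu\beta\,\hat C(x)\le\frac\mu\beta\sum_{e\in E}g_ex_e\le C(y).
\]

\medskip\noindent\textbf{Tightness.}
Take two parallel links with latencies $x^d$ and $\beta$, and demand $r=1$. By \eqref{eq:min}, $C_{opt}(r)=\mu$. Here $h_1(x)=\beta x^d$ and $h_2(x)=\beta$. Under both $h$ and $\hat\ell$, the first link is strictly faster than the second at all loads below $1$, so for demands at most $1$ the minimizers of $\Phi^h$ and $\hat\Phi$ use only the first link. The modified cost at $r=1$ is therefore $1$ if $\bar r=1$, and $\beta$ if $\bar r=1/2$.
\end{proof}

\section{Atomic Congestion Games}

We now prove Theorem~3 of \cite{CCSV26b}.

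\begin{theorem}\label{thm:atomic}
Let $\beta\in\left[\frac{2(d+1)}{d+3},d+1\right]$. In atomic congestion games with polynomial latencies of degree at most $d$ and nonnegative coefficients, \textsc{Potential}$(\beta,\bar r)$ has
\[
\text{Consistency: }\ \frac{d+1}{\beta}\,;\qquad\qquad \text{Robustness: }\ \beta(d+1)\,.
\]
\end{theorem}

\subsection{The \textsc{Potential} Mechanism}

Put $\gamma=\frac1\beta-\frac1{d+1}$. The range of $\beta$ in the theorem is precisely the range $0\le\gamma\le\frac12$, and it implies $\beta\ge1$.

\begin{definition}[\textsc{Potential}, atomic {\cite[Definition~4]{CCSV26b}}]
Let
\[
H_0(x)=x,\qquad\qquad H_k(x)=\frac{x^{k+1}+(k+1)\gamma\,x^k}{1+(k+1)\gamma}\quad(1\le k\le d),
\]
and let $h_e(x)=\sum_{k=0}^d a_{e,k}\bigl(H_k(x)-H_k(x-1)\bigr)$ for $x\ge1$, so that $\Phi^h_e=\sum_k a_{e,k}H_k$. Then \textsc{Potential}$(\beta,\bar r)$ is \textsc{Threshold}$(h,\bar x)$, where $\bar x$ is any minimizer of $\Phi^h$ over $X(\bar r)$.
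\end{definition}

Multiplying the numerator and denominator of $H_k$ by $\beta(d+1)$ recovers the formula of \cite{CCSV26b}. That paper splits each resource into its monomials, which is equivalent to our sum over $k$ because the pieces always carry the same load.

\begin{lemma}\label{lem:average}
For every $e\in E$ and every integer $x\ge1$,
\[
\text{\upshape(a)}\quad \frac{\beta}{d+1}\,c_e(x)\le\Phi^h_e(x)\le c_e(x),
\qquad\qquad
\text{\upshape(b)}\quad \ell_e(x)\le h_e(x)\le\beta\,\ell_e(x).
\]
\end{lemma}

\begin{proof}
By linearity we may take $\ell_e(x)=x^k$. For $k=0$ we have $h_e=\ell_e$ and $\Phi^h_e=c_e$, so let $k\ge1$.

Part (a) follows from $0\le x^k\le x^{k+1}$ and $1+(k+1)\gamma\le1+(d+1)\gamma=(d+1)/\beta$.

For (b), put $w=\bigl(\frac1{k+1}+\gamma\bigr)^{-1}\le\beta$ and $\Delta=x^k-(x-1)^k$. Since $H_k(x)=w\bigl(\frac{x^{k+1}}{k+1}+\gamma x^k\bigr)$,
\[
h_e(x)=w\left(\int_0^1(x-1+s)^k\,ds+\gamma\Delta\right).
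\]
The polynomial $(x-1+s)^k-(x-1)^k$ is a combination of $s,\dots,s^k$ with nonnegative coefficients that sum to $\Delta$. Hence the integral equals $(x-1)^k+\lambda\Delta$ for some $\lambda\in\bigl[\frac1{k+1},\frac12\bigr]$, and
\[
h_e(x)=w\left(\theta\,x^k+(1-\theta)(x-1)^k\right),\qquad\text{where }\theta=\lambda+\gamma\in\left[\frac1w,\,1\right].
\]
Thus $x^k\le w\theta x^k\le h_e(x)\le wx^k\le\beta x^k$.
\end{proof}

\subsection{Bounded-degree Polynomials}

\begin{proof}[Proof of Theorem~\ref{thm:atomic}]
By Lemma~\ref{lem:average}(b), the mechanism is well defined and $\ell\le\hat\ell\le h\le\beta\ell$.

\medskip\noindent\textbf{Consistency.}
Let $y\in X(\bar r)$ be optimal. By Lemma~\ref{lem:average}(a) and the choice of $\bar x$,
\[
\frac{\beta}{d+1}\,C(\bar x)\le\Phi^h(\bar x)\le\Phi^h(y)\le C(y),
\]
and Lemma~\ref{lem:threshold} completes the argument.

\medskip\noindent\textbf{Robustness.}
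Let $x$ minimize $\hat\Phi$ over $X(r)$, and let $y\in X(r)$ be optimal. We have $C\le(d+1)\Phi^\ell$, because $\sum_{j=1}^n j^k\ge\int_0^n t^k\,dt=n^{k+1}/(k+1)$. Together with $\ell\le\hat\ell\le h\le\beta\ell$ and Lemma~\ref{lem:average}(a), this gives
\[
\frac{\hat C(x)}{\beta(d+1)}\le\frac{C(x)}{d+1}\le\Phi^\ell(x)\le\hat\Phi(x)\le\hat\Phi(y)\le\Phi^h(y)\le C(y).\qedhere
\]
\end{proof}

\begin{remark}
The proof uses $h$ only through Lemma~\ref{lem:average}. A different mechanism therefore achieves the same two bounds for every $\beta\in[1,d+1]$. Let $m_e(x)=c_e(x)-c_e(x-1)$ and use $h_e=\min\{\beta\ell_e,m_e\}$, a discrete form of the tolls of \cite{BSS11}. On monomials one sees that $\ell_e\le m_e\le(d+1)\ell_e$. This gives (b) and also $\frac{\beta}{d+1}m_e\le h_e\le m_e$, which telescopes to (a).
\end{remark}

\end{document}
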